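# Optimality of Gradient Shift via a Supporting Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Shift corrects a strong but miscalibrated forecaster using two weak ones. Lu, Guo and Kong (2026) proved that it lowers the expected proper loss by at least the Bregman divergence between the weak forecasts, and that no rule can guarantee more. We give a simpler proof. The shift is the slope, in the first argument, of a plane supporting the divergence at the weak pair. A three-line calculation then bounds the gain below by this plane for every realized forecast and outcome, and the guarantee follows by linearity of expectation. The same calculation gives their bound for inexact weak models.

## 1 Introduction

A large language model can be steered at decoding time by adding to its logits the difference between the logits of two small models (Liu et al., 2021; Zhao et al., 2025). Lu, Guo and Kong (2026) explained this operation as the cross-entropy case of an aggregation rule, *Gradient Shift*. Their main theorem says that the rule is minimax optimal for a class of proper losses.

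Their proof has three stages. The first bounds the value of a game using the minimax inequality, the optimality of conditional expectation, and Jensen's inequality. The second analyzes an unprojected rule using the three-point identity, Jensen's inequality again, and the minimization of an auxiliary function. The third restores the projection using the generalized Pythagorean theorem. A later revision of their paper keeps this outline, and we know of no other proof.

The auxiliary minimization is needed because Jensen's inequality introduces the mean of the aggregated forecast, which depends on the unknown joint distribution. Can the aggregated forecast be eliminated before any expectation is taken?

In this work, we show that it can. We bound the divergence below by a supporting plane at the weak pair. The plane's slope in the first argument is exactly the shift, so the aggregated forecast cancels. What remains is affine in the two quantities whose means are known.

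**Contributions**

1. **A Shorter Proof:** We prove the full theorem from one supporting plane and one first-order condition. There is no exchange of the order of play, no auxiliary minimization, and no separate projection stage.
2. **A Pointwise Guarantee:** Our main inequality, (6), holds for each realization. Moving the plane also yields the relaxed theorem of Lu et al.

### 1.1 Related Work

**Calibration** Kull and Flach (2015) and Heiser et al. (2019) lower a proper loss by adjusting a batch of forecasts to known class frequencies. Kong et al. (2026) use a calibrated reference model and a Bregman projection. These corrections depend on the distribution of the forecasts, whereas Gradient Shift sees only one triple of forecasts.

**Robust Aggregation** Worst-case analysis of aggregation rules appears in Arieli et al. (2018). Neyman and Roughgarden (2023) show that averaging forecasts in gradient space is max-min optimal over outcomes. Their weights are nonnegative, while those of Gradient Shift are $(1,1,-1)$.

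**Bregman Geometry** Our tools are classical. The first two lines of (6) are the usual one-step estimate for mirror descent, based on the three-point identity (Chen and Teboulle, 1993; Beck and Teboulle, 2003). Analyses of alternating minimization combine such estimates with joint convexity (Csiszár and Tusnády, 1984; Bauschke et al., 2006). Averaging an affine minorant is the textbook proof of Jensen's inequality. The distribution that shows tightness is due to Lu et al. Our contribution is the placement of the plane and the cancellation it produces.

## 2 Setup and Problem Statement

Let $\mathcal Y$ be a set of $d$ outcomes, $\Delta\subset\mathbb R^d$ its probability simplex, and $\delta_y$ the vertex of outcome $y$. A random outcome $Y$ comes with three random forecasts: the *target* $P$, the *helper* $H$, and the *predictor* $M$. Lu et al. write these as $Y_{\rm pre}$, $\mathbf P_{\rm t}$, $\mathbf P_{\rm h}$ and $\mathbf P_{\rm t|h}$. Lowercase letters denote realizations, and $(h,m)$ is the *weak pair*.

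**Assumption 2.1.** $\mathbb E[\delta_Y\mid H]=H$ and $\mathbb E[P\mid H]=M$.

In particular, $M$ is a function of $H$.

**The Aggregation Problem** A rule $f$ maps the three forecasts to a new one. Under a loss $\ell$, its *gain* is
$$\ell(P,Y)-\ell\big(f(P,H,M),Y\big).$$
Given the law of the weak pair, let $v(f)$ be the infimum of the expected gain over joint distributions that have this marginal and satisfy Assumption 2.1. The problem is to maximize $v(f)$.

## 3 Optimal Rule: Gradient Shift

Let $G$ be strictly convex and differentiable on an open convex set $\Omega\subseteq\mathbb R^d$. Its loss and Bregman divergence are
$$\ell(p,y)=-G(p)-\langle\nabla G(p),\delta_y-p\rangle,\qquad D(x,p)=G(x)-G(p)-\langle\nabla G(p),x-p\rangle. \tag{1}$$
We have $D(x,p)\ge0$, with equality only when $x=p$. The definitions give
$$\nabla_xD(x,p)=\nabla G(x)-\nabla G(p), \tag{2}$$
$$\mathbb E_{Y\sim x}[\ell(p,Y)-\ell(x,Y)]=D(x,p). \tag{3}$$

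**Definition 3.1 (Regularity).** The generator $G$ is *regular* if:

1. $\Omega$ contains the strictly positive points of $\Delta$, and $G$ extends continuously to $\Delta$;
2. $\nabla G(\Omega)=\mathbb R^d$;
3. $D$ is jointly convex on $\Omega\times\Omega$.

Forecasts lie in $\Delta\cap\Omega$, where the loss is defined.

*Remark 3.2.* These are the hypotheses in the revision of Lu et al. Their February 2026 version assumes $\Delta\subseteq\Omega$, a special case of condition 1. That version also describes joint convexity as a consequence of convexity in the second argument. The two properties differ (Bauschke and Borwein, 2001), and Appendix A.2 shows that the theorem is false under the weaker one.

**Definition 3.3 (Gradient Shift).** Given $(p,h,m)$, define the shift $c$ and the point $z\in\Omega$ by
$$c=\nabla G(h)-\nabla G(m),\qquad \nabla G(z)=\nabla G(p)+c.$$
The rule outputs $f^*(p,h,m)=\operatorname{argmin}_{x\in\Delta}D(x,z)$.

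### 3.1 Examples

**1. Quadratic Loss.** For $G(x)=\|x\|_2^2$, we get the *additive* rule, which projects $p+h-m$ orthogonally onto $\Delta$.

**2. Cross Entropy Loss.** For $G(x)=\sum_i x_i\ln x_i$ on the positive orthant, we get the *multiplicative* rule
$$f^*(p,h,m)_y=\frac{p_yh_y}{Z\,m_y},\qquad Z=\sum_i\frac{p_ih_i}{m_i}.$$

Both generators are regular.

## 4 Theoretical Guarantees

**Theorem 4.1 (Optimality of Gradient Shift; Lu, Guo and Kong, 2026).** *Let $G$ be regular.*

*(a) For every weak pair $(h,m)$ and every law of $(P,Y)$ with $\mathbb E[P]=m$ and $\mathbb E[\delta_Y]=h$,*
$$\mathbb E\big[\ell(P,Y)-\ell(f^*(P,h,m),Y)\big]\ \ge\ D(h,m).$$

*(b) For every weak pair there is such a law under which no rule has expected gain above $D(h,m)$. Under this law, (a) is an equality.*

*(c) Under Assumption 2.1, the expected gain of $f^*$ is at least $\mathbb E[D(H,M)]$, which is positive unless $H=M$ almost surely. Moreover,*
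$$v(f^*)=\max_f v(f)=\mathbb E[D(H,M)].$$

Applying the theorem to the two examples gives the following.

**Corollary 4.2.** *The additive rule maximizes $v$ for quadratic loss, and the multiplicative rule does so for cross entropy.*

**Proof of Theorem 4.1.** (a) A convex function on an open set has a subgradient at every point. Take one for $D$ at $(h,m)$. Its first component is a subgradient of the differentiable function $D(\cdot,m)$ at $h$, so it equals $c$ by (2). Call its second component $b$. Then
$$D(x,p)\ \ge\ D(h,m)+\langle c,x-h\rangle+\langle b,p-m\rangle\qquad\text{for all }x,p\in\Omega. \tag{4}$$

Fix a forecast $p$ and an outcome $y$, and put $q=f^*(p,h,m)$. Since $q$ minimizes $D(\cdot,z)$ over $\Delta$, the derivative of this function at $q$ toward $\delta_y$ is nonnegative. By (2), this says
$$\langle\nabla G(q)-\nabla G(p)-c,\ \delta_y-q\rangle\ \ge\ 0. \tag{5}$$

Expanding the definitions (1), then applying (5), then (4) with $x=q$, we obtain
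$$
\begin{aligned}
\ell(p,y)-\ell(q,y)&=D(q,p)+\langle\nabla G(q)-\nabla G(p),\,\delta_y-q\rangle\\
&\ge D(q,p)+\langle c,\delta_y-q\rangle\\
&\ge D(h,m)+\langle c,\delta_y-h\rangle+\langle b,p-m\rangle.
\end{aligned}\tag{6}
$$
The vectors $b$ and $c$ depend only on $(h,m)$. Hence, at $(p,y)=(P,Y)$, the last two terms have mean zero.

(b) Let $P=m$ always, and let $Y\sim h$. Any rule then outputs a constant $r$. By (3), its expected gain is $D(h,m)-D(h,r)\le D(h,m)$.

(c) Apply (a) conditionally on $H$ and average to get the lower bound. Using the law in (b) for each value of $(H,M)$ gives $v(f)\le\mathbb E[D(H,M)]$ for every $f$. ∎

For cross entropy, $b_i=1-h_i/m_i$, and (6) reads
$$\ln\frac{h_y}{m_y}-\ln Z\ \ge\ \ln\frac{h_y}{m_y}+1-Z.$$
Thus (6) extends the inequality $\ln Z\le Z-1$ to every regular generator.

*Remark 4.3.* The result is Theorem 4.1 in the February version of Lu et al. and Theorem 6 in the revision. We follow the revision on four points where the earlier wording cannot be taken literally:

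- The gain is the target's loss minus the new loss. The earlier statement prints the opposite sign, although its proof uses this one.
- Tightness means that no rule gains more. Equality cannot hold for every rule, since $f(p,h,m)=p$ gains zero.
- The weak pair, or its law, is held fixed in the worst case.
- Strict improvement requires $\Pr[H\ne M]>0$.

## 5 Discussion

**Limitations** The theorem is due to Lu et al., and our contribution is its proof through the pointwise bound (6). We make no claim about their hybrid rule, which is not an instance of Definition 3.3, or about their experiments.

**Broader Impact** The proof separates the two halves of Assumption 2.1. By (1), the last line of (6) equals
$$\ell(m,y)-\ell(h,y)+\langle b,p-m\rangle.$$
An unbiased predictor alone therefore ensures that the correction gains, on average, at least as much as replacing the predictor by the helper. Calibration of the helper serves only to evaluate that amount as $D(h,m)$.

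## 6 Impact Statement

This paper simplifies the analysis of a published rule. It introduces no new method for altering a model's behavior.

## Appendix A: Supplementary Results

### A.1 Gradient Shift under Relaxed Assumptions

**Theorem A.1 (Lu et al., 2026).** *Let $G$ be regular and fix a weak pair with shift $c$. Let $(P,Y)$ have arbitrary means $\bar p=\mathbb E[P]$ and $\bar y=\mathbb E[\delta_Y]$, and define $w\in\Omega$ by $\nabla G(w)=\nabla G(\bar p)+c$. Then the expected gain of $f^*$ is at least $D(\bar y,\bar p)-D(\bar y,w)$.*

*Proof.* A plane supporting $D$ at $(w,\bar p)$ also has first slope $c$. Using it in the last step of (6) and taking expectations gives the lower bound
$$D(w,\bar p)+\langle c,\bar y-w\rangle=D(\bar y,\bar p)-D(\bar y,w).\qquad∎$$

### A.2 Joint Convexity Is Necessary

Suppose some rule achieves the guarantee in Theorem 4.1(a). Take two pairs of forecasts $(x_i,p_i)$. Choose index $i$ with probability $\lambda_i$, set $P=p_i$, and draw $Y\sim x_i$. The weak pair is $(h,m)=\sum_i\lambda_i(x_i,p_i)$. By (3), every rule has expected gain at most $\sum_i\lambda_iD(x_i,p_i)$. Hence
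$$D(h,m)\le\sum_i\lambda_iD(x_i,p_i),$$
so $D$ must be jointly convex on pairs of forecasts.

Convexity in the second argument does not ensure this. Let $g$ be a function on $(0,\infty)$ with
$$g''(t)=\begin{cases}1/t,&0<t\le1,\\ 1,&1\le t\le2,\\ 2/t,&t\ge2.\end{cases}$$
Then $g'$ maps onto $\mathbb R$. Its Bregman divergence $D_g(u,t)$ is convex in $t$, because $\partial_tD_g(u,t)=tg''(t)-ug''(t)$ is nondecreasing in $t$. So
$$G(x_1,x_2)=g(1+2x_1)+(x_1+x_2)^2,\qquad \Omega=\{x_1>-1/2\}\supset\Delta,$$
satisfies conditions 1 and 2, and its divergence is convex in the second argument.

On $\Delta$, this divergence is $D_g$ in the coordinate $1+2x_1\in[1,3]$. We have $D_g(t+\varepsilon,t)=\tfrac12g''(t)\varepsilon^2+o(\varepsilon^2)$, while
$$g''(2)=1>\tfrac9{10}=\tfrac12\big(g''(3/2)+g''(5/2)\big).$$
Joint convexity therefore fails for small $\varepsilon$, and no rule achieves the guarantee for this $G$.

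### A.3 The Statement Is Well Posed

The statement of Lu et al. presupposes that $f^*$ takes values in $\Omega$, so that its loss is defined, and that its expected gain exists. If $\Delta\subseteq\Omega$, both facts are immediate, as $\ell$ is then bounded on $\Delta$. We verify them in general for completeness.

*The output $q$ lies in $\Omega$.* Let $\bar G$ be the closed convex extension of $G$ to $\mathbb R^d$. Its values on $\Delta$ are limits along segments from $\Omega$, so it agrees there with the continuous extension (Rockafellar, 1970, Theorem 7.5). Subdifferentials of proper convex functions add when the relative interiors of their domains meet (ibid., Theorem 23.8). Applied to $\bar G-\langle\nabla G(z),\cdot\rangle$ and the convex indicator of $\Delta$, this shows that $\bar G$ has a subgradient $s$ at $q$.

Choose $w\in\Omega$ with $\nabla G(w)=s$. Both $q$ and $w$ minimize $\bar G-\langle s,\cdot\rangle$, so this function is constant between them. Strict convexity near $w$ forces $q=w$.

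*The expected gain exists in $(-\infty,\infty]$.* Put $B=\max_\Delta|G|$, $u=(h+p)/2$ and $r=(m+p)/2$. By (1) and joint convexity,
$$D(h,r)+D(p,r)=2D(u,r)+G(h)+G(p)-2G(u)\le D(h,m)+4B.$$
Together with (4) at $(h,r)$, this gives $\langle b,p-m\rangle\le8B$. Given the weak pair, $\langle b,P-m\rangle$ has mean zero, so its negative part has mean at most $8B$.

The rest of the last line of (6) equals $D(\delta_y,m)-D(\delta_y,h)\ge-D(\delta_y,h)$, and
$$\mathbb E_{Y\sim h}[D(\delta_Y,h)]=\mathbb E_{Y\sim h}[G(\delta_Y)]-G(h)\le2B.$$
Thus the negative part of the gain has conditional mean at most $10B$ for every weak pair, and it is integrable.
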